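# A Short Proof of the Recursive Formula for Optimal Dual Barriers on Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an optimal $\theta$-normal barrier for a homogeneous cone $K$. Shevchenko found a recursive formula for the conjugate of the Güler–Tunçel barrier on a Siegel cone over $K$, and showed that this conjugate is an optimal $(\theta+1)$-normal barrier for the dual Siegel cone. We give a short proof that uses no automorphisms and no duality mapping. One completion of the square yields the dual cone, the formula, and the derivatives needed for self-concordance. These steps work for every normal barrier on every regular cone. For homogeneous $K$, a brief induction gives optimality. We quote only the Dikin ellipsoid property, the self-concordance of conjugate barriers, and Vinberg's structure theorem.

**Key words.** Optimal self-concordant barrier, homogeneous cone, dual Siegel cone, Legendre–Fenchel transformation, Schur complement.

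## 1. Introduction

This paper gives a simpler proof of the main result of Shevchenko [1, Theorem 3.3], which describes an optimal barrier for the dual of a Siegel cone. The result is restated, under weaker hypotheses, as Theorem 3.1 below.

Throughout, a *cone* is a nonempty open convex cone in a Euclidean space that contains no line. Its dual is

$$K^*=\{y:\ \langle x,y\rangle>0\ \text{ for all } x\in\overline K\setminus\{0\}\}.$$

This is the interior of the set of vectors that are nonnegative on $K$, and $K^{**}=K$. A linear program over $\overline K$ has a dual program over $\overline{K^*}$. Primal-dual interior-point methods therefore call for barriers on both cones, with parameters as small as possible.

**Definition 1.1.** Let $\theta>0$. A convex $C^3$ function $F:K\to\mathbb R$ is a *$\theta$-self-concordant barrier* for $K$ if

(a) $F$ tends to $\infty$ at every boundary point of $K$;

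(b) $|D^3F(x)[h,h,h]|\le 2\,(D^2F(x)[h,h])^{3/2}$ for all $x\in K$ and all $h$;

(c) $(DF(x)[h])^2\le\theta\, D^2F(x)[h,h]$ for all $x\in K$ and all $h$.

The barrier is *$\theta$-normal* if, in addition, $F(tx)=F(x)-\theta\log t$ for all $t>0$.

The last identity makes (c) automatic. Indeed, it gives $DF(x)[h]=-D^2F(x)[x,h]$ and $D^2F(x)[x,x]=\theta$, and the Cauchy–Schwarz inequality applies.

**Definition 1.2.** A cone is *homogeneous* if its linear automorphisms act transitively on it.

Güler and Tunçel [2] built barriers for homogeneous cones by iterating the Siegel construction, and proved that the best parameter is the rank of the cone. Shevchenko [1] computed the conjugates of these barriers. That proof uses a transitive group of automorphisms, its adjoint, two invariance lemmas, and the gradient map of the primal barrier. It obtains self-concordance from a separate theorem on the primal barrier. It obtains optimality from the rank theorem of [2] and the equality of the ranks of a cone and its dual. Other treatments of these barriers use $T$-algebras [3] or sparse matrix factorizations [4]. Self-concordance can also be deduced from the compatibility calculus of Nesterov and Nemirovskii [5, Proposition 5.1.7], [6, Theorem 5.4.4].

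None of these tools is needed here. We use coordinates in which the primal barrier separates, so that its conjugate can be read off. The identity behind this computation also reduces self-concordance to an inequality for the traces of a $2\times2$ matrix. Optimality is proved directly, without a notion of rank.

Several ingredients have earlier sources. Completing the square is how Rothaus's description [7] of the dual cone is verified in [1]; our point is that the same identity gives the formula and the derivatives as well. Estimate (7) below is a compatibility inequality in the sense of [5], and similar ones appear in [8]. The cubic inequality that we read as a trace inequality occurs in [1, (9)] with a different proof, and the trace argument is the familiar one for $-\log\det$. Lemma 3.1 is a special case of [5, Proposition 2.3.6]. The idea of matching such a lower bound with a recursively built barrier is due to [2].

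We rely on two standard facts about barriers, and on one fact about cones that is stated in Section 3.

**Fact A** (Dikin ellipsoid [5, Theorem 2.1.1]). *If $F$ is a self-concordant barrier for $K$, $x\in K$, and $D^2F(x)[h,h]<1$, then $x+h\in K$.*

**Fact B** (Conjugation [5, Theorem 2.4.4]). *If $F$ is a $\theta$-normal barrier for $K$, then*

$$F^*(y)=\sup_{x\in K}\{-\langle x,y\rangle-F(x)\}$$

*is a $\theta$-normal barrier for $K^*$.*

## 2. Self-Concordance of the Barrier for the Dual Siegel Cone

We first recall the Siegel construction and derive the identity on which the proofs rest. Homogeneity plays no role in this section.

**Definition 2.1.** Let $K\subset\mathbb R^k$ be a cone and let $p\ge0$. A *$K$-bilinear symmetric form* is a symmetric bilinear map $B:\mathbb R^p\times\mathbb R^p\to\mathbb R^k$ such that $B(u,u)\in\overline K\setminus\{0\}$ for all $u\ne0$. The associated *Siegel cone* is

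$$SC=SC(K,B)=\{(x,u,t)\in\mathbb R^k\times\mathbb R^p\times\mathbb R:\ t>0,\ x-B(u,u)/t\in K\}.$$

This set is open. It is convex because $\langle B(u,u),y\rangle/t$ is convex in $(u,t)$ for each $y\in\overline{K^*}$. It contains no line because its dual, computed below, is nonempty. As in [1], duals and conjugates refer to the inner product

$$\langle(x,u,t),(y,v,s)\rangle=\langle x,y\rangle+2\langle u,v\rangle+ts .$$

Define symmetric operators $U(y)$ on $\mathbb R^p$ by $\langle U(y)u,v\rangle=\langle B(u,v),y\rangle$. They depend linearly on $y$, and they are positive definite for $y\in K^*$. Put

$$\delta(y,v,s)=s-\langle U(y)^{-1}v,v\rangle\qquad(y\in K^*).$$

For each $w\in\mathbb R^p$, consider the *linear* function

$$Q_w(y,v,s)=s+2\langle w,v\rangle+\langle U(y)w,w\rangle .$$

Completing the square gives, for $y\in K^*$,

$$Q_w(y,v,s)=\delta(y,v,s)+\big\langle U(y)^{-1}(v+U(y)w),\ v+U(y)w\big\rangle. \tag{1}$$

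In particular $\delta=\min_w Q_w$, and the minimum is attained at $w=-U(y)^{-1}v$.

The substitution $z=x-B(u,u)/t$, $w=u/t$ is a bijection from $SC$ onto $K\times\mathbb R^p\times\mathbb R_{++}$. Since $x=z+tB(w,w)$ and $u=tw$, the inner product becomes

$$\langle(x,u,t),(y,v,s)\rangle=\langle z,y\rangle+t\,Q_w(y,v,s). \tag{2}$$

**Lemma 2.1.** $SC^*=\{(y,v,s):\ y\in K^*,\ \delta(y,v,s)>0\}$.

*Proof.* The right-hand side is open, and by (1) and (2) each of its points is positive on $SC$. Hence it lies in $SC^*$. Conversely, $\overline{SC}$ contains $(z,0,0)$ for every $z\in\overline K$ and $(B(w,w),w,1)$ for every $w$. A point of $SC^*$ therefore has $y\in K^*$ and $Q_w>0$ for all $w$, so $\delta>0$. □

**Theorem 2.1.** *Let $K$ be a cone and $B$ a $K$-bilinear symmetric form. If $f$ is a $\theta$-normal barrier for $K^*$, then*

$$\Phi(y,v,s)=f(y)-\log\delta(y,v,s) \tag{3}$$

*is a $(\theta+1)$-normal barrier for $SC^*$.*

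*Proof.* Since $\delta$ is homogeneous of degree one, $\Phi$ is logarithmically homogeneous with parameter $\theta+1$. Consider a sequence in $SC^*$ that converges to a boundary point. If the limit of $y$ lies in $\partial K^*$, then $f\to\infty$, while $-\log\delta\ge-\log s$ stays bounded below. Otherwise $f$ stays bounded and $\delta\to0$. This proves (a).

It remains to prove convexity and (b). Fix a point $\pi=(y,v,s)\in SC^*$ and a direction $h=(\eta,\xi,\sigma)$. Put

$$w=-U(y)^{-1}v,\qquad \zeta=U(y)^{-1}(\xi+U(\eta)w).$$

We apply (1) at the point $\pi+\alpha h$, keeping this $w$ fixed. The left-hand side equals $\delta(\pi)+\alpha Q_w(h)$, and the vector in the last term equals $\alpha U(y)\zeta$. Hence

$$\delta(\pi+\alpha h)=\delta(\pi)+\alpha Q_w(h)-\alpha^2\big\langle U(y)U(y+\alpha\eta)^{-1}U(y)\zeta,\ \zeta\big\rangle. \tag{4}$$

Now $U(y)U(y+\alpha\eta)^{-1}U(y)=U(y)-\alpha U(\eta)+O(\alpha^2)$. Set

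$$b=\frac{B(\zeta,\zeta)}{\delta(\pi)}\in\overline K,\qquad c=\frac{Q_w(h)}{\delta(\pi)},\qquad q=\langle b,y\rangle\ge0,\qquad \rho=\langle b,\eta\rangle .$$

Then (4) reads $\delta(\pi+\alpha h)/\delta(\pi)=1+c\alpha-q\alpha^2+\rho\alpha^3+O(\alpha^4)$. The negative logarithm of this expression is

$$-c\alpha+(q+c^2/2)\,\alpha^2-(\rho+cq+c^3/3)\,\alpha^3+O(\alpha^4).$$

With $a=(D^2f(y)[\eta,\eta])^{1/2}$, we obtain

$$D^2\Phi(\pi)[h,h]=a^2+2q+c^2, \tag{5}$$

$$D^3\Phi(\pi)[h,h,h]=D^3f(y)[\eta,\eta,\eta]-6\rho-6cq-2c^3. \tag{6}$$

By (5), $\Phi$ is convex. By Fact A, $a'y\pm\eta\in K^*$ for every $a'>a$. Pairing with $b$ and letting $a'\to a$ gives

$$|\rho|\le aq. \tag{7}$$

Consider the symmetric matrix

$$M=\begin{pmatrix}a&\sqrt q\\ \sqrt q&|c|\end{pmatrix}.$$

The right-hand side of (5) is $\operatorname{tr}M^2$. By (6), (7), and property (b) of $f$,

$$|D^3\Phi(\pi)[h,h,h]|\le2\,(a^3+3aq+3|c|q+|c|^3)=2\operatorname{tr}M^3\le2\,(\operatorname{tr}M^2)^{3/2}.$$

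The last step holds because no eigenvalue of $M$ exceeds $(\operatorname{tr}M^2)^{1/2}$. □

## 3. The Conjugate Barrier and Its Optimality

We now state the main result.

**Theorem 3.1.** *Let $K$ be a cone, $B$ a $K$-bilinear symmetric form, and $F$ a $\theta$-normal barrier for $K$. Define*

$$F_{SC}(x,u,t)=F\big(x-B(u,u)/t\big)-\log t$$

*on $SC(K,B)$. Then the following hold.*

*(i) For every $(y,v,s)\in SC(K,B)^*$,*

$$F_{SC}^*(y,v,s)=F^*(y)-\log\big(s-\langle U(y)^{-1}v,v\rangle\big)-1. \tag{8}$$

*(ii) The function $F_{SC}^*$ is a $(\theta+1)$-normal barrier for $SC(K,B)^*$.*

*(iii) Suppose that $K$ is homogeneous and that no normal barrier for $K$ has parameter less than $\theta$. Then every self-concordant barrier for $SC(K,B)^*$, normal or not, has parameter at least $\theta+1$.*

This contains [1, Theorem 3.3]. No homogeneity is required of $B$, and no invariance is required of $F$.

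Part (iii) needs two lemmas. Say that a cone $C$ has an *$r$-dimensional orthant section* if $A^{-1}(C)=\mathbb R^r_{++}$ for some linear map $A$ defined on $\mathbb R^r$. By Lemma 2.1, $(y,0,s)\in SC^*$ exactly when $y\in K^*$ and $s>0$. Therefore:

$(\ast)$ *If $K^*$ has an $r$-dimensional orthant section, then $SC(K,B)^*$ has an $(r+1)$-dimensional one.*

**Lemma 3.1.** *If a cone has an $r$-dimensional orthant section and a $\nu$-self-concordant barrier, then $\nu\ge r$.*

*Proof.* First let $g$ be a $\nu$-self-concordant barrier for $\mathbb R_{++}$. By (c), the positive function $\varphi=e^{-g/\nu}$ is concave on $(0,\infty)$. Hence $0\le\varphi'(t)\le\varphi(t)/t$, that is, $0\le-g'(t)\le\nu/t$. Fact A with $h=-t$ gives $g''(t)\ge t^{-2}$. Integrating over $[1,\infty)$ and using $g'\le0$, we get $-g'(1)\ge1$. Thus

$$1\le-g'(1)\le\nu .$$

Composing the given barrier with $A$ yields a $\nu$-self-concordant barrier $G$ for $\mathbb R^r_{++}$. Let $e=(1,\dots,1)=e_1+\dots+e_r$. Apply the lower bound to each function $G(e+(t-1)e_i)$, and the upper bound to $G(te)$. This gives

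$$r\le-\sum_{i=1}^r DG(e)[e_i]=-DG(e)[e]\le\nu. \qquad\square$$

The second lemma is the only place where homogeneity is used. It enters through the classical structure theorem, which also underlies [1] and [2].

**Fact C** (Vinberg [9]; see also [10]). *Every homogeneous cone of dimension at least two is linearly isomorphic to $SC(K_1,B_1)$ for some homogeneous cone $K_1$ of smaller dimension and some $K_1$-bilinear symmetric form $B_1$.*

**Lemma 3.2.** *For every homogeneous cone $K$ there is an integer $r$ such that $K$ has an $r$-normal barrier and $K^*$ has an $r$-dimensional orthant section.*

*Proof.* The assertion is unaffected by linear isomorphisms and by the choice of inner product. We use induction on the dimension. For $K=\mathbb R_{++}$, take $r=1$ and the barrier $-\log x$. Otherwise, by Fact C, we may assume that $K=SC(K_1,B_1)$, where the assertion holds for $K_1$ with an integer $r_1$. By Fact B and Theorem 2.1, $K^*$ has an $(r_1+1)$-normal barrier. By Fact B again, so does $K$. By $(\ast)$, $K^*$ has an $(r_1+1)$-dimensional orthant section. □

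*Proof of Theorem 3.1.* (i) In the coordinates $(z,w,t)$ we have $F_{SC}=F(z)-\log t$, and the three variables range independently. By (2) and $\min_wQ_w=\delta$,

$$\begin{aligned}F_{SC}^*(y,v,s)&=\sup_{z\in K}\{-\langle z,y\rangle-F(z)\}+\sup_{t>0,\ w}\{\log t-tQ_w(y,v,s)\}\\&=F^*(y)+\sup_{t>0}\{\log t-t\delta\}\\&=F^*(y)-\log\delta-1 .\end{aligned}$$

(ii) By Fact B, Theorem 2.1 applies with $f=F^*$.

(iii) Take $r$ from Lemma 3.2. The minimality of $\theta$ gives $\theta\le r$. By $(\ast)$ and Lemma 3.1, every self-concordant barrier for $SC(K,B)^*$ has parameter at least $r+1\ge\theta+1$. □

**Remark 3.1.** Lemma 3.1, applied to $F^*$, also gives $\theta\ge r$. So in (iii), $\theta$ equals the number of steps in any Siegel construction of $K$, counting the initial half-line. The fact that this number does not depend on the construction is thus a consequence of the proof.

## 4. Some Examples

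The first example explains the matrix $M$. The second uses the weaker hypotheses of Theorem 3.1.

**Example 4.1.** *(Positive definite matrices of order two)* Let $K=\mathbb R_{++}$, $p=1$, $B(u,v)=uv$, and $f(y)=-\log y$. Then

$$\Phi(y,v,s)=-\log\det\begin{pmatrix}y&v\\v&s\end{pmatrix}.$$

At the point $(1,0,1)$, and for a direction $(\eta,\xi,\sigma)$ with nonnegative entries, we have $a=\eta$, $q=\xi^2$, $c=\sigma$, and $\rho=aq$. Thus $M$ is the direction itself, written as a symmetric matrix, and (7) is an equality. The proof of Theorem 2.1 compares the general case with this one.

**Example 4.2.** *(Systems of convex quadratic inequalities)* Let $A_1,\dots,A_k$ be positive semidefinite $p\times p$ matrices with positive definite sum. Take $K=\mathbb R^k_{++}$ and $B(u,v)=(\langle A_iu,v\rangle)_{i=1}^k$. Then $U(y)=\sum_iy_iA_i$ and

$$SC=\{(x,u,t):\ t>0,\ tx_i>\langle A_iu,u\rangle\ \text{ for } i=1,\dots,k\}.$$

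The barrier $F(x)=-\sum_i\log x_i$ is $k$-normal, and it is optimal by Lemma 3.1. Theorem 3.1 shows that

$$F^*_{SC}(y,v,s)=-\sum_{i=1}^k\log y_i-\log\Big(s-\Big\langle\Big(\sum_{i=1}^ky_iA_i\Big)^{-1}v,\ v\Big\rangle\Big)-(k+1)$$

is an optimal $(k+1)$-normal barrier for $SC^*$. This holds whether or not the form $B$ is homogeneous in the sense of [1].
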